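# ON THE LIFTING OF CONE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Our starting point is an observation which Eisenberg [5] made when he introduced functions convex with respect to a cone $C$, or $C$-functions:

**THEOREM 1:** Let $K\subset R^n$ be convex and let $C=\{c\in R^m \mid y_i\cdot c\ge 0,\ i=1,\dots,r\}$. Then $F:K\to R^m$ is a $C$-function if and only if the $r$ functions $y_i\cdot F$ are convex.

He remarks that when $C$ is not a finite cone, no finite list of convexity conditions will serve. For a finite cone the list exists, but it may be long. The cone

$$C=\{(s,v)\in R\times R^k \mid |v_1|+\dots+|v_k|\le s\} \tag{1}$$

calls for $2^k$ conditions. Yet a *point* lies in this cone precisely when there are auxiliary numbers $w_i$ satisfying the $2k+1$ inequalities $w_i\ge \pm v_i$, $\sum w_i\le s$. Savings of this kind are the subject of the theory of extended formulations [2, 8, 14]. We ask whether they are available for functions: **can the list in Theorem 1 be shortened by admitting auxiliary functions?**

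Let $C$ be closed and pointed, with nonempty interior. The tests we consider ask for auxiliary functions on $K$ such that a fixed linear combination of these and of $F$, with constant coefficients, is convex with respect to a given closed cone.

If $K$ is an open interval and $C$ is finite, every linear formulation of $C$ carries over to functions (Theorem 3). If $n\ge2$ and $K$ has nonempty interior, none of the saving survives. In any test which recognizes exactly the $C$-functions, the auxiliary functions can be replaced by fixed linear combinations of the components of $F$ (Corollary 1). In particular, for finite $C$ the shortest list has one member for each facet.

This comes from an alternative (Theorem 4), valid for such $K$ and any closed cone $D$ whose image under a linear map $P$ contains no line. Either $P$ has a linear right inverse carrying $C$ into $D$, or some $C$-function is not the image of a $D$-function. When $D$ is finite, the latter function can be taken to be a polynomial (Theorem 5). The proof also shows that every closed pointed cone of finite dimension is a face of the cone of convex functions on an open square, taken modulo affine functions (Corollary 2).

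Tests without auxiliary functions are studied by Pennanen [12] and by Gissler and Hoheisel [7]. The closest results known to us concern quadratic functions. If $D$ is an orthant and $P(D)=C$, our alternative can be deduced from the theorem of Aubrun, Lami, Palazuelos and Plávala [1] on tensor products of cones. For the cone (1), the quadratic case is the matrix cube problem of Ben-Tal and Nemirovski [3, 9]. We shall see that quadratic functions do not decide the general question.

The idea that the creases of a piecewise affine convex function can determine its convex summands goes back to Johansen [10] and Bronshtein [4], who used it to produce extreme convex functions. For polytopes it underlies McMullen's type cones [11]. Here we use creases to record the linear relations among an infinite sequence of vectors.

## II. BASIC DEFINITIONS

All cones are convex and contain the origin. A cone is *finite* if it is polyhedral, *pointed* if it contains no line, and *proper* if it is closed and pointed and has nonempty interior. We write
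$$C^+=\{y \mid y\cdot c\ge0 \text{ for all } c\in C\},\qquad \tau_+=\max(\tau,0).$$

Throughout, $K$ is a convex subset of $R^n$ with nonempty interior. The *gaps* of $F:K\to R^m$ are the vectors
$$\lambda F(x)+(1-\lambda)F(z)-F(\lambda x+(1-\lambda)z),\qquad x,z\in K,\quad 0\le\lambda\le1,$$
and $F$ is a *$C$-function* if all its gaps lie in $C$. This reverses the sign used in [5], which amounts to replacing $C$ by $-C$. A function whose gaps all vanish is affine.

We use the following standard facts (cf. [13]). If $C$ is closed, then $F$ is a $C$-function if and only if $y\cdot F$ is convex for every $y\in C^+$. The property is then preserved by pointwise limits, and on open convex sets it is local.

If $C$ is also pointed, then $C^+$ spans $R^m$, and there is a vector $e$ with $e\cdot c\ge|c|$ on $C$. In that case a $C$-function is Lipschitz on compact subsets of the interior of $K$. Along any open segment it has one-sided derivatives, and the jumps of its slope lie in $C$.

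We also need the theorem of Fan, Glicksberg and Hoffman [6]:

**THEOREM 2:** If finitely many convex functions on a convex set are never all negative at the same point, then some nontrivial combination of them with nonnegative coefficients is nonnegative on the whole set.

## III. TESTS AND LIFTS

**DEFINITION:** A *test* consists of linear maps $A$, $B$ from $R^m$, $R^p$ into a finite-dimensional space, and a closed cone $E$ in that space. A function $F:K\to R^m$ *passes* if there is a $g:K\to R^p$ such that $AF+Bg$ is an $E$-function. The test is *exact* for $C$ if the functions which pass are precisely the $C$-functions. It is *scalar of length $r$* if $E$ is the product of $R^r_+$ with a zero cone.

No regularity is demanded of $g$. A scalar test requires $r$ combinations of the components of $F$ and $g$ to be convex, and it may require any number of others to be affine.

**DEFINITION:** Let $D$ be a cone in $R^l$ and let $P:R^l\to R^m$ be linear. A *lift* of $F:K\to R^m$ is a $D$-function $G$ on $K$ with $PG=F$.

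With a test we associate

$$D=\{(c,v)\mid Ac+Bv\in E\},\qquad P(c,v)=c. \tag{2}$$

Then $F$ passes if and only if it has a lift. A function which has a lift is a $P(D)$-function. Since the gaps of $|x|^2c$ are nonnegative multiples of $c$, not all zero, an exact test must have $P(D)=C$. In one variable, for finite cones, nothing more is needed.

**THEOREM 3:** Let $K$ be an open interval, $C$ a finite proper cone, and $D$ a closed cone with $C\subset P(D)$. Then every $C$-function on $K$ has a lift.

**PROOF:** Triangulate $C$ into simplicial cones. Choose a preimage in $D$ for a generator of each ray of the triangulation, and extend linearly on each simplicial cone. This gives a continuous $\sigma:C\to D$ with $P\sigma(c)=c$.

The second derivative of a $C$-function $F$ is a locally finite measure with values in $C$. Hence $F''=c(t)\mu$, where $\mu=e\cdot F''\ge0$ and $c(t)$ is a bounded Borel function with values in $C$. Integrating $\sigma(c(t))\mu$ twice gives a $D$-function $G$ for which $PG-F$ is affine. As $P$ is onto, an affine correction makes $G$ a lift. Q.E.D.

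Thus, on an open interval, the least length of an exact scalar test for a finite proper cone $C$ is the extension complexity of $C$. This is the least number of inequalities in a linear description of $C$ with auxiliary variables.

## IV. EXACT LIFTING

In several variables the situation is the opposite.

**THEOREM 4:** Let $n\ge2$. Let $C$ be a proper cone in $R^m$, let $D$ be a closed cone in $R^l$, and let $P:R^l\to R^m$ be a linear map such that $P(D)$ contains no line. Then exactly one of the following holds:

(3) There is a linear map $L:R^m\to R^l$ with $PL=I$ and $L(C)\subset D$.

(4) There is a Lipschitz $C$-function on $R^n$ whose restriction to $K$ has no lift.

The proof rests on two lemmas. The first constructs a $C$-function whose flat pieces determine it up to linear changes of its values and the addition of affine functions. We denote points of the plane by $(x,t)$, and put
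$$\Omega=(-1,1)^2,\qquad a_j=1-2^{-j}\quad (j\ge1).$$

**LEMMA 1:** Let $C$ be a closed cone in $R^m$. Let $c_1,c_2,\dots\in C$, where $\sum|c_j|<\infty$ and $c_1,\dots,c_m$ is a basis of $R^m$. Then there is a Lipschitz $C$-function $F$ on $R^2$ with these properties:

(a) $F(x,0)=\sum_j c_j(x-a_j)_+$ for $x>-\tfrac12$.

(b) Let $H$ be a continuous function from $\Omega$ to a finite-dimensional space, affine on every open disc in $\Omega$ on which $F$ is affine. Then there is a linear map $L$ such that $H-LF$ is affine on $\Omega$.

**PROOF:** Write $c_j=\sum_{i\le m}\alpha_{ij}c_i$, so that $\sum_j|\alpha_{ij}|<\infty$. For $\varepsilon>0$ let $h_j(t)=\varepsilon(t-a_j)_+$, and define

$$
\begin{aligned}
\gamma_j&=a_j+h_j &&(j>m),\\
\gamma_i&=a_i+h_i+\sum_{j>m}|\alpha_{ij}|\,h_j &&(i\le m),\\
\varphi_i&=a_i+h_i+\sum_{j>m}(|\alpha_{ij}|+\alpha_{ij})\,h_j &&(i\le m).
\end{aligned}
\tag{5}
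$$

These functions are convex, are at least $\frac12$, and have a common Lipschitz constant. For $t\le1$ we have $h_j(t)\le\varepsilon2^{-j}$. We may therefore fix $\varepsilon$ so small that, for all $j\ge1$ and $i\le m$,

$$a_j\le\gamma_j(t)<a_{j+1},\qquad a_i\le\varphi_i(t)<a_{i+1}\qquad(t\le1). \tag{6}$$

Comparing the coefficients of each $h_j$, we find that
$$\sum_{j\ge1}c_j(\gamma_j-a_j)=\sum_{i\le m}c_i(\varphi_i-a_i).$$
Call this function $S(t)$, and put

$$F(x,t)=S(t)+\sum_{i\le m}c_i\,(-x-\varphi_i(t))_++\sum_{j\ge1}c_j\,(x-\gamma_j(t))_+ . \tag{7}$$

This is a Lipschitz function. The two expressions for $S$ give

$$
\begin{aligned}
F&=\sum_{i\le m}c_i\,[\max(-x,\varphi_i(t))-a_i] &&\text{for } x<\tfrac12,\\
F&=\sum_{j\ge1}c_j\,[\max(x,\gamma_j(t))-a_j] &&\text{for } x>-\tfrac12 .
\end{aligned}
\tag{8}
$$

Each line of (8) is a sum of convex functions multiplied by vectors of $C$. The two open half-planes cover $R^2$, so $F$ is a $C$-function. The second line gives (a).

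We turn to (b). By (6), the curves $x=-\varphi_i(t)$ and $x=\gamma_j(t)$ are disjoint and locally finite in $\Omega$. They divide $\Omega$ into consecutive strips. The lines $t=a_k$ cut each strip into open trapezoids. On each trapezoid $F$ is affine, and hence so is $H$.

Two consecutive trapezoids of the same strip share a horizontal segment. By continuity, $\partial H/\partial x$ has the same value on both. Thus in each strip $H$ is a constant vector times $x$, plus a function of $t$. Continuity across the curves now gives

$$H=bx+g(t)+\sum_{i\le m}w_i\,(-x-\varphi_i(t))_++\sum_{j\ge1}v_j\,(x-\gamma_j(t))_+ \tag{9}$$

on $\Omega$, with constant vectors $b,w_i,v_j$. The last sum is locally finite.

In the leftmost strip $F=\sum_{i\le m} c_i(-x-a_i)$. So $H$ is affine there, and (9) shows that

$$g-\sum_{i\le m}w_i\varphi_i\quad\text{is affine on }(-1,1). \tag{10}$$

Next fix $j$, and consider the connected open set
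$$V_j=\{(x,t)\mid -1<t<a_{j+1},\ \ \gamma_j(t)<x<a_{j+1}\}.$$
For $k>j$ and $t<a_{j+1}$ we have $\gamma_k(t)=a_k$. Hence (8) gives $F=\sum_{k\le j}c_k(x-a_k)$ on $V_j$, and $H$ is affine on $V_j$. By (9) and (10), the function
$$\sum_{i\le m}w_i\varphi_i-\sum_{k\le j}v_k\gamma_k$$
is affine on $(-1,a_{j+1})$. In particular, its slope does not jump at $t=a_j$.

For $j\le m$ this says that $w_j=v_j$. For $j>m$ it says that
$$\sum_{i\le m}(|\alpha_{ij}|+\alpha_{ij})w_i=\sum_{i\le m}|\alpha_{ij}|v_i+v_j ,$$
and so $v_j=\sum_{i\le m}\alpha_{ij}v_i$.

Define $L$ by $Lc_i=v_i$ for $i\le m$. Then $w_i=Lc_i$ for $i\le m$, and $v_j=Lc_j$ for every $j$. By (10), $g-LS$ is affine. A comparison of (7) and (9) completes the proof.

The second lemma selects the vectors $c_j$. Some care is needed because the fibres of $P$ in $D$ may be unbounded.

**LEMMA 2:** Let $C$ be proper, $D$ closed, $P$ onto, and $d_0\in D\cap\ker P$. Suppose that (3) is false. Then there is a sequence $c_j$ as in Lemma 1 with the following property: if $L$ is linear with $PL=I$, and if $s_j\ge0$ satisfy $Lc_j+s_jd_0\in D$ for all $j$, then $\sum s_j=\infty$.

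**PROOF:** Choose $e$ with $e\cdot c\ge|c|$ on $C$. Let $\mathcal L_k$ be the set of linear right inverses of $P$ of norm at most $k$. It is compact and convex, and it is nonempty for all large integers $k$. Fix such a $k$.

If $L\in\mathcal L_k$, then $c\mapsto Lc+4^k(e\cdot c)d_0$ is also a right inverse of $P$, so it does not carry $C$ into $D$. Hence there are $c\in C$ and $u\in D^+$ with
$$u\cdot Lc+4^k(e\cdot c)(u\cdot d_0)<0 .$$
The left side is a continuous affine function of $L$. By compactness, there are finitely many such functions $\ell_r$, coming from pairs $(b_r,u_r)\in C\times D^+$ with $b_r\neq0$, and a $\delta>0$, such that $\min_r\ell_r\le-\delta$ on $\mathcal L_k$.

Apply Theorem 2 to the functions $-\ell_r-\delta$. Discard the indices with zero multiplier, and absorb the other multipliers into the $u_r$. We obtain

$$\sum_r u_r\cdot Lb_r<-4^k\sum_r(e\cdot b_r)(u_r\cdot d_0)\qquad\text{for all }L\in\mathcal L_k. \tag{11}$$

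This inequality survives the replacement of any one pair by $(\lambda b_r,\lambda^{-1}u_r)$ with $\lambda>0$. It also survives multiplication of all the $b_r$ by a common positive number. Let $J$ be the set of $r$ with $u_r\cdot d_0>0$; for the other indices $u_r\cdot d_0=0$. We can arrange, in this order, that:

* $u_r\cdot d_0=1$ for $r\in J$;
* $\sum_{r\in J}e\cdot b_r=2^{-k}$, if $J$ is not empty;
* $\sum_{r\notin J}e\cdot b_r\le2^{-k}$.

Suppose now that $L\in\mathcal L_k$ and that $Lb_r+s_rd_0\in D$ for all $r$. Pairing with the $u_r$ and using (11), we get
$$0\le\sum_r u_r\cdot Lb_r+\sum_{r\in J}s_r<-4^k\sum_{r\in J}e\cdot b_r+\sum_{r\in J}s_r .$$
This is impossible if $J$ is empty, and otherwise it gives $\sum_{r\in J} s_r>2^k$.

Let the sequence $c_j$ consist of a basis contained in $C$, followed by the blocks $(b_r)$ for successive $k$. The norms in the $k$-th block have sum at most $2^{1-k}$, so $\sum|c_j|<\infty$. Every right inverse of $P$ belongs to $\mathcal L_k$ for all large $k$, and the conclusion follows.

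**PROOF OF THEOREM 4:** If (3) holds, then $LF$ is a lift of any $C$-function $F$, so (4) fails. Assume that (3) is false. If $P$ is not onto, a suitable constant function satisfies (4). We therefore assume that $P$ is onto.

We may also assume that $D$ is pointed. Indeed, the subspace $D\cap(-D)$ lies in $\ker P$, since $P(D)$ contains no line. We replace $R^l$ by a complement $W$ of this subspace, and $D$ by $D\cap W$. Then (3) remains false, and any lift projects to a lift with values in $W$.

Let $N$ be the span of $D\cap\ker P$, and take $d_0$ in the relative interior of $D\cap\ker P$. There is an $M$ such that

$$M|\nu|\,d_0-\nu\in D\qquad\text{for all }\nu\in N. \tag{12}$$

Take the sequence $c_j$ of Lemma 2 and the corresponding $F$ of Lemma 1. After an affine change of coordinates, the interior of $K$ contains $[-1,1]^2\times\{0\}$. We regard $F$ as a function on $R^n$ which depends only on the first two coordinates.

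Suppose that $F$ has a lift $G$ on $K$. Restrict $G$ to the plane of those two coordinates. It is Lipschitz on a neighborhood of the closed square.

Let $Q$ be the orthogonal projection of $R^l$ onto $N^\perp$; then $PQ=P$. On any disc where $F$ is affine, the gaps of $G$ lie in $D\cap\ker P\subset N$, so $QG$ is affine there. By Lemma 1(b), there is a linear map $L:R^m\to R^l$ such that $QG-LF$ is affine on $\Omega$.

Let $d_j\in D$ be the jump of the slope of $x\mapsto G(x,0)$ at $a_j$. By Lemma 1(a),
$$Pd_j=c_j,\qquad Qd_j=Lc_j .$$
Hence $PLc_j=c_j$ for every $j$, so that $PL=I$. Moreover, $\nu_j=d_j-Lc_j$ belongs to $N$.

Choose $u$ with $u\cdot d\ge|d|$ on $D$. The convex function $u\cdot G(x,0)$ has bounded slope on $[-1,1]$, so
$$\sum|d_j|\le\sum u\cdot d_j<\infty .$$
The numbers $s_j=M|\nu_j|$ therefore have a finite sum. But (12) gives
$$Lc_j+s_jd_0=d_j+(s_jd_0-\nu_j)\in D$$
for every $j$, contrary to Lemma 2. Q.E.D.

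We can now answer the question of Section I. We allow the test some tolerance.

**COROLLARY 1:** Let $n\ge2$, and let $C\subset C'$ be proper cones. Suppose that every $C$-function on $K$ passes the test $(A,B,E)$, and that every function which passes is a $C'$-function. Then there is a linear map $T:R^m\to R^p$ such that

$$C\subset\{c\mid (A+BT)c\in E\}\subset C'. \tag{13}$$

In particular:

(a) An exact test remains exact when $g$ is required to equal $TF$.

(b) If $C$ is finite, the least length of an exact scalar test is the number of facets of $C$.

(c) An exact test in which $E$ is the cone of positive semidefinite $r\times r$ matrices exists if and only if $C$ is the preimage of that cone under a linear map.

**PROOF:** Define $D$ and $P$ by (2). If $(c,v)\in D$, then $|x|^2c$ passes, with $g=|x|^2v$, so $c\in C'$. Thus $P(D)\subset C'$, and Theorem 4 applies. Since (4) fails, we obtain a map $Lc=(c,Tc)$ as in (3), and (13) follows.

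For an exact test take $C'=C$. Then $C$ is the preimage of $E$ under $A+BT$, which proves (a) and the necessity in (c). For a scalar test of length $r$, it describes $C$ by $r$ linear inequalities together with equations. The equations are trivial because $C$ has interior, so $C$ has at most $r$ facets. The converses in (b) and (c) use no auxiliary functions. Q.E.D.

Lemma 1 has a consequence for ordinary convex functions as well.

**COROLLARY 2:** For every proper cone $C$ there is a Lipschitz convex function $f$ on $\Omega$ for which the face
$$\{g\mid g\text{ is convex, and }\lambda f-g\text{ is convex for some }\lambda>0\},$$
taken modulo affine functions, is linearly isomorphic to $C$.

**PROOF:** Apply Lemma 1 to the cone $C^+$, with vectors $c_j$ whose directions are dense among the directions of $C^+$. Put $f=y_0\cdot F$, where $y_0$ is interior to $C$.

Any $g$ in the face is affine on each disc where $F$ is affine. Hence $g=y\cdot F$ modulo affine functions, and $y$ is unique by Lemma 1(a). Convexity of $g$ gives $y\cdot c_j\ge0$ for all $j$, so $y\in C$. Conversely, if $y\in C$, then $\lambda y_0-y\in C$ for large $\lambda$, so $y\cdot F$ is in the face. Q.E.D.

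## V. APPROXIMATE LIFTING

The function of Lemma 1 is far from smooth, and one might hope that smooth functions, or at least a dense set of functions, can still be lifted. For finite $D$, and for $D$ with bounded fibres, this is not so.

**THEOREM 5:** Let $n$, $C$, $D$ and $P$ be as in Theorem 4, with (3) false. Assume in addition that $D$ is finite or that $D\cap\ker P=\{0\}$. Then some Lipschitz $C$-function on $R^n$ is not the pointwise limit on $K$ of a sequence of functions which have lifts. Furthermore, some polynomial $C$-function on $R^n$ has no lift on $K$.

**PROOF:** As before, we may assume that $P$ is onto.

We first reduce the finite case to the other. Let $D=\{d\mid u_r\cdot d\ge0 \text{ for all } r\}$ with finitely many $u_r$, and let $N$ and $d_0$ be defined as in the proof of Theorem 4. Suppose that $PL=I$ and $L(C)\subset D+N$. If $u_r\cdot d_0=0$, then $u_r$ vanishes on $N$, so $u_r\cdot Lc\ge0$ on $C$. The remaining $u_r$ are positive at $d_0$. Thus $c\mapsto Lc+M(e\cdot c)d_0$ satisfies (3) for large $M$, a contradiction.

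It follows that (3) remains false for the image of $D$ in $R^l/N$. This image is a finite cone which meets the kernel of the induced map only at the origin, and lifts descend to it.

So let $D\cap\ker P=\{0\}$. Then $D$ is pointed, and the origin is not in the convex hull of the compact set $\{Pd\mid d\in D,\ |d|=1\}$. Hence there is a $y$ with $y\cdot Pd\ge|d|$ on $D$.

Choose a closed $n$-simplex $\Sigma$ in the interior of $K$. By Theorem 4, there is a Lipschitz $C$-function $F$ on $R^n$ which has no lift on the interior of $\Sigma$. Suppose that $PG_k\to F$ pointwise on $K$, where the $G_k$ are $D$-functions. By subtracting affine functions with values in $\ker P$, we may assume that the $G_k$ are bounded at the vertices of $\Sigma$.

The convex functions $f_k=y\cdot PG_k$ converge pointwise, so they are uniformly bounded on $\Sigma$. If $g_k$ is a fixed coordinate of $G_k$, the functions $f_k\pm g_k$ are convex, by the choice of $y$. They are bounded above at the vertices, hence on $\Sigma$. Thus $g_k$ is uniformly bounded on $\Sigma$.

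A uniformly bounded sequence of convex functions on an open convex set has a locally uniformly convergent subsequence [13, Theorem 10.9]. Therefore a subsequence of $G_k$ converges in the interior of $\Sigma$. Its limit is a lift of $F$, which is a contradiction.

It remains to show that $F$ is a locally uniform limit of polynomial $C$-functions on $R^n$. Fix $\rho>0$ and an interior point $c_0$ of $C$. Mollify $F$ and add a small positive multiple of $|x|^2c_0$. Approximate the result in $C^2$, on the ball $|x|\le2\rho$, by a polynomial $q$. If the approximation is close enough, the second derivatives of $q$ in all unit directions lie in $C$ on that ball.

For $|x|\ge2\rho$, the second derivatives of $(|x|/\rho)^{2k}$ in unit directions are at least $2k\rho^{-2}(|x|/\rho)^{2k-2}$. For large $k$ this exceeds any prescribed multiple of the norms of the second derivatives of $q$ throughout that region. Hence
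$$q+(|x|/\rho)^{2k}c_0$$
is a $C$-function on $R^n$ for large $k$. On $|x|\le\rho/2$ it differs from $q$ by at most $4^{-k}|c_0|$. Since $\rho$ is arbitrary, the proof is complete. Q.E.D.

**NOTE:** For scalar tests the cone (2) is finite. For such tests, Corollary 1 therefore yields (13) even if its two hypotheses are assumed only for polynomial $F$.

We give three illustrations, in each of which $n\ge2$ unless stated otherwise.

First, return to the cone (1). Suppose that all $2^k$ functions $f_0\pm f_1\pm\dots\pm f_k$ are convex on $K$. For which $\theta>0$ must there be functions $g_i$ such that

$$g_i\pm f_i\quad(i=1,\dots,k)\qquad\text{and}\qquad\theta f_0-\sum_i g_i\qquad\text{are convex?} \tag{14}$$

On an open interval $\theta=1$ suffices, by Theorem 3. For quadratic forms in two variables $\theta=\pi/2$ suffices, whatever $k$ may be; this is the matrix cube theorem [3], whose constant was shown to be sharp in [9]. For general functions of two or more variables **the least constant is exactly $k$**, and for every smaller $\theta$ there is a polynomial counterexample.

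Indeed, $\theta=k$ is attained by $g_i=f_0$. Conversely, apply Theorem 5 to
$$D=\{(s,v,w)\mid w_i\ge|v_i|,\ \textstyle\sum w_i\le\theta s\},\qquad P(s,v,w)=(s,v).$$
A map as in (3) consists of linear forms $T_i$ with $T_i(s,v)\ge|v_i|$ and $\sum T_i(s,v)\le\theta s$ on $C$. Averaging over the two points at which $s=1$ and $v_i=\pm1$ gives $T_i(1,0)\ge1$. Hence $\theta\ge k$.

For $n=2$ and $\pi/2\le\theta<k$, the Hessians of such a counterexample satisfy the matrix analogue of (14) at every point. The obstruction therefore cannot be detected one point at a time.

Second, let $k\ge2$, $0<\varepsilon\le1$, and
$$\Lambda=\{(s,v)\in R\times R^k\mid |v|\le s\},\qquad \Lambda'=\{(s,v)\mid |v|\le(1+\varepsilon)s\}.$$
Consider scalar tests which all $\Lambda$-functions pass and only $\Lambda'$-functions pass. On an open interval there is one of length $O(k\log(2/\varepsilon))$, by Theorem 3 and the polyhedral approximation of Ben-Tal and Nemirovski [2]. For $n\ge2$, the length $r$ must satisfy
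$$r\ge2\,(2\varepsilon)^{-(k-1)/2}.$$
To see this, set $s=1$ in (13). We obtain a polytope with at most $r$ facets lying between the balls of radii $1$ and $1+\varepsilon$. The caps of angular radius $\beta$ about its facet normals, where $\cos\beta=(1+\varepsilon)^{-1}$, cover the unit sphere. Each has normalized measure at most $\frac12\sin^{k-1}\beta$, and $\sin^2\beta\le2\varepsilon$.

Third, membership of a point in $\Lambda$ can be expressed, with auxiliary variables, by three-dimensional cones of the same kind [2]. For $\Lambda$-functions there is no exact test in which $E$ is a finite product of closed cones lying in spaces of dimension less than $k+1$.

Otherwise Corollary 1 would make $\Lambda$ the intersection of finitely many closed cones, each containing a line $Rw_i$ with $w_i\ne0$. A nonzero boundary point $(s,v)$ of $\Lambda$ is a boundary point of one of these cones. A supporting functional there vanishes on $w_i$. It also supports $\Lambda$, so it is a nonzero multiple of $(s,-v)$. Finitely many hyperplanes would then cover the boundary of $\Lambda$, which is impossible.

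Finally, some restriction on the form of a test is necessary for these conclusions. If both new independent variables and nonlinear operations are allowed, one convexity condition suffices for any proper cone: $F$ is a $C$-function if and only if
$$(x,z)\mapsto\max\{y\cdot(F(x)-z)\mid y\in C^+,\ |y|=1\}$$
is convex on $K\times R^m$. We have not settled what can be saved by nonlinear tests on $K$ itself, and our proof of Theorem 5 gives no bound on the degree of the polynomial.
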